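# The Information Density of the RWKV-7 State: Tight Bounds under a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2025) report that a trained RWKV-7 model recalls 0.547 bits per dimension of its recurrent state. We determine, up to constant factors, how large this density can be. Consider associative recall with $L$ layers, model dimension $D$, and a state saved with $b$ bits per entry before the query, where $b=\infty$ is allowed. If the query is a key followed by $T-1$ blank tokens, the optimal density is $\Theta(\min\{b,\ L\log(DT)\})$. If the model instead generates those tokens from $V$ scratch symbols, it is $\Theta(\min\{b,\ L\log(DT)+(T-1)\log V\})$.

These results hold in exact real arithmetic for $D\ge64$ and $3\le L\le D/4$. Parameters have magnitude at most $2^p$ and decisions have margin at least $2^{-p}$, where $p$ is sufficiently large but polynomially bounded. Both bounds cover the full architecture, including its sigmoid gates, clamped decay and normalization. In this setting, state precision beyond a threshold adds at most a constant factor to recall, and generated tokens are exponentially more effective than blanks.

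## 1 Introduction

| Source | Setting | Recalled bits per state entry |
|---|---|---|
| Peng et al. (2025) | trained two-layer model | 0.547, measured |
| Counting arguments | any recurrent model | at most $b$ |
| **This paper** | key alone | $\Theta(\min\{b,\ L\log D\})$ |
| **This paper** | key and $T-1$ blanks | $\Theta(\min\{b,\ L\log(DT)\})$ |
| **This paper** | key and $T-1$ generated tokens | $\Theta(\min\{b,\ L\log(DT)+(T-1)\log V\})$ |

*Table 1: Information density. The last three rows assume the hypotheses of Theorem 1. The measured figure counts key and value bits per WKV entry. We count only value bits and include the token-shift entries.*

A recurrent language model answers every question about its context from a state of fixed size. Peng et al. (2025, Section 7.3) measure how well RWKV-7 uses that state by dividing the information it recalls by the number of state entries. They call the ratio its information density.

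The familiar ceiling on this ratio is the number of bits in an entry. That ceiling does not depend on the architecture. It also says little in the logarithmic- and polynomial-precision models used to study the expressivity of RWKV-7 (Peng et al., 2025; Merrill et al., 2026). With polynomial precision, one entry can hold the entire context.

There is a second ceiling, because the network must read the stored digits back. We find its order of magnitude and show that RWKV-7 attains the lower of the two ceilings.

This paper contributes:

- **An upper bound that holds for real-valued states.** With parameters at most $2^p$ and margin at least $2^{-p}$, blank-padded queries recover $O(L\log(DLTp))$ bits per entry. The bound is logarithmic in $p$ and holds at any fixed accuracy above chance.
- **A matching RWKV-7 construction** for $D\ge64$ and $3\le L\le D/4$. Half of the layers store data and the others decode it, so total capacity is quadratic in depth when precision is sufficient.
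- **Tight bounds for chain of thought** in the same setting. Blank tokens enter the density through $\log T$, while generated tokens enter linearly.

## 2 Background

Associative recall is a standard test of recurrent memory (Arora et al., 2023). The usual lower bounds for recall and copying count the bits available in the state (Arora et al., 2024; Jelassi et al., 2024; Wen et al., 2024). They do not distinguish a bit that is stored from one that the model can retrieve.

**Counting without finite precision.** Moore (1998) bounded the memory of analog recognizers by treating the state as the parameter of a concept class. Kozachinskiy (2024) used a related VC-dimension argument for one-layer Transformers. We take the same viewpoint. General bounds for sigmoidal networks (Karpinski & Macintyre, 1997) are polynomial in the number of gates, and hence in $DT$. To obtain a logarithm, we replace the network by one rational function. This use of Newman's (1964) approximation follows Paturi & Saks (1994) and Telgarsky (2017).

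**Digit extraction.** Storing bits as base-four digits goes back at least to Siegelmann & Sontag (1995). Extracting several digits per layer underlies the VC lower bounds of Bartlett et al. (2019), and composing triangle waves is the device of Telgarsky (2016). Our construction combines these ideas. It also spreads each wave over query positions and fills a constant fraction of the entries of the RWKV-7 state.

**Recent work.** Zhou (2026) bounds recall for a broad class of compact-state models. Zubić et al. (2026) use affine state updates in communication lower bounds. The preprint arXiv:2612.22274 studies VC dimension with respect to trainable parameters, in a delta-rule model without normalization or feed-forward blocks. The preprint arXiv:2612.21548 observes that exact arithmetic lets a scalar state encode its whole history. To our knowledge, none of these determines how much of that history a network of given depth and width can read back.

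## 3 Architecture

We restate the model of Peng et al. (2025). Vectors are rows, $\log$ has base two, $x_+=\max(x,0)$, and $\sigma$ is the logistic function. A model has *shape* $(L,D,d)$ if it has $L$ layers, dimension $D$, and heads of size $d\ge2$, where $d$ divides $D$.

LayerNorm (LN) computes $(x-\bar x)/\sqrt{\operatorname{var}(x)+\epsilon}$ and applies a learned gain and bias. As in the implementation, the stabilizer is positive. We fix $0<\epsilon\le1/2$ and let constants depend on it. Using different stabilizers in different places changes none of the proofs.

The residual stream starts as the LN of a token embedding. Each layer adds a time-mixing output and then an MLP output. The logits are a linear map of a final LN.

**Time mixing.** Let $x_t$ be the LN of the stream, with $x_0=0$. Token shift forms $x_t^\square=x_t+(x_{t-1}-x_t)\odot\mu_\square$. With $\omega(x)=\exp(-e^{-1/2}\sigma(x))$, set

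$$
\begin{aligned}
&r_t=x_t^rW_r,\qquad k_t=x_t^kW_k,\qquad v_t'=x_t^vW_v,\\
&a_t=\sigma(x_t^aA_aB_a+\lambda_a),\qquad \nu_t=\sigma(x_t^vA_\nu B_\nu+\lambda_\nu),\\
&w_t=\omega(\tanh(x_t^wA_w)B_w+\lambda_w),\qquad g_t=\sigma(x_t^gA_g)B_g,\\
&\kappa_t=k_t\odot\xi,\qquad \tilde k_t=k_t\odot(1+(a_t-1)\odot\alpha),\\
&v_t=\nu_t\odot v_t'+(1-\nu_t)\odot v_t^{\rm first}.
\end{aligned}
$$

Here $v_t^{\rm first}$ is the first layer's $v_t'$. The low-rank factors may have any inner dimension from $1$ to $D$. Each head sets $\hat\kappa_t=\kappa_t/\max(\|\kappa_t\|_2,\epsilon)$ and computes, from $S_0=0$,

$$
S_t=S_{t-1}\big(\operatorname{diag}(w_t)-\hat\kappa_t^\top(a_t\odot\hat\kappa_t)\big)+v_t^\top\tilde k_t, \tag{1}
$$

$$
o_t=\operatorname{LN}(r_tS_t^\top)+\big(r_t(\zeta\odot\tilde k_t)^\top\big)v_t .
$$

The heads are concatenated, and the block outputs $(g_t\odot o_t)W_o$.

**MLP.** After its own LN and token shift, this block maps $x$ to $(xW_1)_+^2W_2$, with $4D$ hidden units.

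**State.** The state consists of the matrices $S_t$ and two token-shift vectors per layer. It has

$$M=LD(d+2)$$

entries. All parameters are real, and arithmetic is exact.

## 4 Information Density

For $p\ge1$, a model is *$p$-bounded* if every parameter has absolute value at most $2^p$. It *chooses* a token from a set if that token's logit exceeds all others in the set by at least $2^{-p}$.

**Definition 1 (Recall).** The vocabulary contains $N$ keys, the values $0$ and $1$, a blank, and $V\ge2$ scratch symbols.

1. The model reads a context listing every key once, in any order, each followed by its value.
2. The state is saved with $b\in\{1,2,\dots,\infty\}$ bits per entry. For finite $b$, each entry has a codebook, fixed with the model, of at most $2^b$ numbers in $[-2^p,2^p]$. The entry is rounded to the nearest one. For $b=\infty$, nothing changes.
3. The model reads a key and $T-1$ further tokens. In *blank mode* they are blanks, like the pause tokens of Goyal et al. (2024). In *scratch mode*, each is the scratch symbol chosen at the preceding position.
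4. The model succeeds if it then chooses the key's value from $\{0,1\}$. It fails if any required choice does not exist.

Let $N^*$ be the largest $N$ for which some $p$-bounded model of shape $(L,D,d)$ always succeeds. The *optimal information density* is $N^*/M$.

Write $G$ for the number of generated tokens, so $G=0$ in blank mode and $G=T-1$ in scratch mode. Put

$$\rho=L\log(DT)+G\log V .$$

**Theorem 1.** *There is a constant $C_0$ such that the following holds for every fixed $C_1$. If $D\ge64$, $3\le L\le D/4$ and $C_0\rho\le p\le(DT\rho)^{C_1}$, then in both modes*

$$N^*/M=\Theta(\min\{b,\rho\}).$$

*The implied constants depend only on $C_1$ and $\epsilon$.*

*Proof.* Theorem 4 gives the lower bound. Different value assignments need different saved states, so $N^*\le bM$. Since $L\le D$,

$$L\log\rho=L\log L+L\log(\rho/L)\le2\rho. \tag{2}$$

Hence $L\log(DLTp)=O(\rho)$, and Theorem 3 gives $N^*=O(M\rho)$. ∎

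Two consequences hold under these hypotheses when $b=\infty$.

- With one-token queries, $N^*=\Theta(L^2Dd\log D)$. The state is linear in depth, but its capacity is quadratic.
- Suppose $N$ exceeds a large constant times $ML\log D$. The query length needed for $N$ pairs is $2^{\Theta(N/(ML))}$ with blanks and $\Theta(N/M)$ with binary scratch symbols.

## 5 Limits on Recall

### 5.1 Main Result: Queries Distinguish Few States

A *comparison* consists of a nonempty string of at most $T$ tokens and an ordered pair of output tokens. Its *gap* at $\theta\in\mathbb R^M$ is the difference between their logits after the model reads the string from state $\theta$.

**Theorem 2.** *Fix a $p$-bounded model of any shape, $m\ge1$ comparisons, and $n\ge1$. Let $\Lambda=DLTpn$. There is a map*

$$\pi:[-2^n,2^n]^M\to\{-,0,+\}^m$$

*with at most $(m\Lambda^{O(L)})^M$ values, such that $\pi(\theta)$ gives the sign of every gap whose absolute value at $\theta$ is at least $2^{-p}$.*

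The theorem applies to every state in the cube, however it was produced. We use the following form of Warren's theorem (Warren, 1968; Goldberg & Jerrum, 1995): $m\ge1$ real polynomials of degree at most $k\ge1$ in $M$ variables realize at most $(8ekm)^M$ sign vectors in $\{-,0,+\}^m$.

*Proof.* **Approximation.** Fix a comparison. Lemma 1 writes its gap as a composition of $s=O(L)$ stages. It also gives $\Gamma=2^{\Lambda^{O(1)}}$ such that all intermediate values are at most $\Gamma$ in magnitude. On the cube of radius $\Gamma+1$, every stage is $\Gamma'$-Lipschitz in the maximum norm, where $1\le\Gamma'=2^{\Lambda^{O(1)}}$. For polynomial stages this follows from the degree and coefficient bounds. The activations are globally Lipschitz.

Choose an integer $h=\Lambda^{O(1)}$ with

$$2^h\ge\Gamma+1,\qquad (2\Gamma')^s2^{-h}<2^{-p}.$$

Replace each activation by its approximant from Lemma 2, in lowest terms. The error after stage $j$ satisfies $e_j\le\Gamma'e_{j-1}+2^{-h}$ whenever $e_{j-1}\le1$. By induction, all errors are below $2^{-p}$. In particular, no approximant is evaluated at a pole.

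**Degree.** Say that a rational map has degree at most $k$ if it is written as $(F_1,\dots,F_r)/F_0$ with polynomials of degree at most $k$. Substituting one such map into another and clearing denominators multiplies their degree bounds.

A polynomial stage has degree $O(T)$. An activation stage has $\Lambda^{O(1)}$ coordinates, each of degree $O(h^4)$. Over a common denominator, its degree is $\Lambda^{O(1)}$. The approximate gap is therefore $F_1/F_0$, with degree $\Lambda^{O(L)}$ and with $F_0$ nonzero on $[-2^n,2^n]^M$.

**Counting.** Let $\pi(\theta)$ list the sign of $F_1(\theta)F_0(\theta)$ for each comparison. The error bound gives the required agreement. Warren's theorem bounds the number of values. ∎

**Theorem 3.** *Fix $q>1/2$. Suppose a $p$-bounded model of any shape, with any $b$, succeeds with probability at least $q$. Here the key order is fixed, and the values and queried key are independent and uniform. Then*

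$$N=O_q\big(M\,(L\log(DLTp)+G\log V)\big).$$

*Proof.* Take every possible query prefix at which a choice is required, together with every pair of candidates for that choice. The number $m$ of these comparisons satisfies

$$\log m=O(1+\log N+G\log V).$$

Every LN output has entries at most $2^p(\sqrt D+1)$. Thus every write in (1) has norm $(2^pD)^{O(1)}$. Every transition has spectral norm at most $2$, so the state after the context has entries at most $2^{2N}(2^pD)^{O(1)}$. Codebook entries also obey this bound. Theorem 2 therefore applies to the saved state $\theta$, with $n=O(NpD)$.

From $\pi(\theta)$ we can replay any query. At each step, select the candidate that wins all its comparisons, and guess the answer $0$ if there is none. This reproduces every successful run of the model.

Let $q_i$ be the probability that this rule recovers the $i$th value. The mean of the $q_i$ is at least $q$. Write $H$ for entropy and $H_2$ for binary entropy. Independence of the values, Fano's inequality and concavity give

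$$H(\pi(\theta))\ge\sum_i\big(1-H_2(q_i)\big)\ge N\big(1-H_2(q)\big).$$

Theorem 2 now yields $N\le Y+X\log N$, where

$$X=C_qML,\qquad Y=C_qM\big(L\log(DLTp)+G\log V\big).$$

Since $X\log N\le X\log(2X)+N/2$, we get $N\le2Y+2X\log(2X)$. This is $O_q(Y)$ because $M\le2LD^2$. ∎

### 5.2 Lemmas for Theorem 2

The *activations* are $x_+$, $\sigma$, $\tanh$, $\omega$, and $\psi(x)=\max(x,\epsilon^2)^{-1/2}$.

**Lemma 1.** *In the setting of Theorem 2, each gap is a composition of $O(L)$ stages between spaces of dimension $\Lambda^{O(1)}$. Each stage is one of the following:*

1. *a polynomial map of degree $O(T)$ whose absolute coefficients sum to at most $2^{\Lambda^{O(1)}}$;*
2. *a map applying an activation or the identity to each coordinate.*

*For $\theta\in[-2^n,2^n]^M$, all intermediate values have magnitude at most $2^{\Lambda^{O(1)}}$.*

*Proof.* Evaluate the network one layer at a time, treating all query positions together and retaining all earlier values. The query embeddings are constants.

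Normalization multiplies by $\psi(\operatorname{var}(x)+\epsilon)$ or $\psi(\|\kappa\|_2^2)$. Hence every part of a layer except (1) takes a constant number of stages.

Unrolling (1) expresses all the matrices $S_t$ at once as polynomials in the initial matrix and the vectors $w,a,\hat\kappa,v,\tilde k$. Each entry has degree at most $3T+1$. It is a sum of at most $(T+1)(2d)^T$ monomials with coefficients $\pm1$. The recurrence is thus one polynomial stage.

For the magnitudes, every block reads only LN outputs and entries of $\theta$. Its projections are therefore bounded by $(2^{p+n}D)^{O(1)}$, regardless of its depth. The transitions have norm at most $2$, which bounds each $S_t$ by $2^T(2^{p+n}D)^{O(1)}$. The remaining values in a block arise from these through a constant number of stages. The residual stream is a sum of at most $2L+1$ bounded terms. ∎

**Lemma 2.** *For every activation $f$ and integer $h\ge1$, some rational function of degree $O(h^4)$ has no pole on $[-2^h,2^h]$ and is within $2^{-h}$ of $f$ there.*

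*Proof.* Newman (1964) gives, for $k\ge5$, a rational function of degree at most $k+1$ within $3e^{-\sqrt k}$ of $|x|$ on $[-1,1]$. After rescaling, $x_+=(x+|x|)/2$ can be approximated within $2^{-ch}$ on $[-2^{ch},2^{ch}]$ in degree $O(h^2)$, for any constant $c$.

For the other activations, choose $O(h)$ breakpoints $z_0<\dots<z_k$.

- For $\sigma,\tanh,\omega$, take the integers in $[-h-2,h+2]$.
- For $\psi$, take $z_i=2^i\epsilon^2$, stopping when $z_k\ge2^h$.

In either case, clipping $x\in[-2^h,2^h]$ to $[z_0,z_k]$ changes $f(x)$ by at most $2^{-h-1}$. The value after clipping is

$$f(z_0)+\sum_{i=1}^k\big(f(c_i(x))-f(z_{i-1})\big),\qquad c_i(x)=z_{i-1}+(x-z_{i-1})_+-(x-z_i)_+ .$$

Consider the complex disc centered at the midpoint of $[z_{i-1},z_i]$ with radius $z_i-z_{i-1}\ge\epsilon^2$. The restriction of $f$ to this interval extends analytically to the disc and is bounded there by a constant. Indeed, $\sigma,\tanh,\omega$ are bounded and analytic on the strip $|\operatorname{Im}z|\le1$. For $\psi$, the disc lies in $\operatorname{Re}z\ge\epsilon^2/2$.

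By Cauchy's estimates, a Taylor polynomial $F_i$ of degree $O(h)$ approximates $f$ on the interval within $2^{-h}/(4k)$. The same estimates make $F_i$ Lipschitz, with constant $O(1)$, within three quarters of the radius.

Replace each $f(c_i(x))$ by $F_i$ applied to a Newman approximation of $c_i(x)$. Degree $O(h^2)$ for that approximation keeps the additional error below $2^{-h}/(4k)$. The total error is at most $2^{-h}$. There are $O(h)$ summands, each of degree $O(h^3)$. ∎

## 6 Attaining the Limit

### 6.1 Warmup: Many Bits in One Entry

Let $\Delta(z)$ be the distance from $z$ to the nearest even integer. Since $\Delta(z)$ differs from $z$ or $-z$ by an even integer,

$$\Delta(B\,\Delta(z))=\Delta(Bz)\qquad\text{for every integer }B. \tag{3}$$

Store bits $\beta_1,\dots,\beta_Q$ as $x=\sum_j\beta_j4^{-j}$. Then $4^jx$ is a multiple of four, plus $\beta_j$, plus a remainder in $[0,1/3]$. Therefore

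$$\Delta(4^jx)\le\tfrac13\ \text{ if }\beta_j=0,\qquad \Delta(4^jx)\ge\tfrac23\ \text{ if }\beta_j=1. \tag{4}$$

If $4^Q\le B^K$, we can read any bit by scaling $x$ to $4^jB^{-K}x\in[0,1]$ and applying $z\mapsto\Delta(Bz)$ a total of $K$ times. Only the initial scaling depends on the query, and the receptance can supply it.

### 6.2 Main Result: A Matching Construction

We describe the models through an instruction set, which Lemma 4 compiles into RWKV-7.

**Definition 2 (Program).** A program has $D-1$ real registers $z_t$ at each position, initialized from the token, with $z_0=0$. A *flag* is a register initialized to $0$ or $1$ and never changed. One flag equals $1$ at every token, so linear functions can include constants.

Each layer executes a Sum or Store instruction and then a Local instruction. After each instruction, it adds a linear function of the result to the registers. The logits are linear in the final registers.

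- **Sum** returns $y_t=\gamma(1-f_t)y_{t-1}+v(z_t)$, for a constant $\gamma\in(0,1]$.
- **Store** updates $Z_t=Z_{t-1}+f_{t-1}f_t'\,v(z_{t-1})^\top k(z_{t-1})$ and returns $f_t\,r(z_t)Z_t^\top$.
- **Local** evaluates at most $2D$ units of the form $\ell(z_t)_+$ or $\ell(z_t)_+^2$, with $\ell$ linear.

Here $f,f'$ are distinct flags, and the recurrences start at zero. The maps $v,k,r$ are linear. The map $v$ has at most $D/3$ outputs, and $k,r$ have at most $d$.

**Theorem 4.** *If $D\ge64$, $3\le L\le D/4$ and $p\ge C_0\rho$, then $N^*=\Omega(M\min\{b,\rho\})$ in both modes.*

*Proof.* **Storage.** Set $R=\lfloor D/8\rfloor\ge D/9$ and $J=\min(d,R)\ge d/9$. Lemma 3 uses $P$ layers to store $Q$ bits in each of $PRJ$ cells. We always take $P\ge L/3$ and $Q\le b$, so

$$N=PRJQ=\Omega(MQ).$$

Suppose the query asks for bit $j$ of a cell containing $x$. For a scale $\chi\le4^{-Q}$ of our choice, the lemma places $\chi4^jx$ in a register $u_0$ at the key. At the other query positions, $u_0=0$.

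Every Sum below uses the flag $f$ that marks key tokens, so it restarts at the query. Number the query positions $\tau=0,\dots,T-1$.

**Decoding with blanks.** Set

$$K=\Big\lfloor\frac{L-1}2\Big\rfloor,\quad P=L-1-K,\quad U=\Big\lceil\frac TK\Big\rceil,\quad W=2\Big\lceil\frac D2\Big\rceil,\quad B=WU.$$

Take $Q=\min\{b,\lfloor\frac K2\log B\rfloor\}$ and $\chi=B^{-K}$. Since $K\ge L/4$ and $B\ge\max(D,T)$, we have $Q=\Omega(\min\{b,L\log(DT)\})$.

One Local instruction computes

$$\Phi(z)=\sum_{i=0}^{W/2-1}\big((z-2i)_+-2(z-2i-1)_++(z-2i-2)_+\big),$$

using $3W/2\le2D$ units. This function equals $\Delta$ on $[0,W]$ and vanishes outside $(0,W)$.

Let $\tau_s=s(U-1)$. For $s=0,\dots,K$, layer $P+s+1$ applies Sum with $\gamma=1$ to $u_s$ and puts the result in a fresh register $y_s$. The first of these layers also sums $1-f$, which gives $\tau$. For $s<K$, the Local instruction of layer $P+s+1$ computes

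$$u_{s+1}(\tau)=\Phi\big(By_s(\tau)-W(\tau-\tau_s)\big).$$

Altogether this uses at most $6+P+2K+4R\le6+7D/8\le D-1$ registers.

All the $y_s$ are nonnegative. With $y=\chi4^jx\in[0,1]$, we claim

$$y_s(\tau)=\Delta(B^sy)\qquad\text{whenever }\tau\ge\tau_s .$$

The claim holds for $s=0$. Assume it for $s$. Before position $\tau_s$, the argument of $\Phi$ is at least $W$, so $u_{s+1}=0$. At position $\tau_s+i$ with $i\ge0$, the argument is $z-Wi$, where $z=B\Delta(B^sy)\in[0,WU]$. The terms with $0\le i<U$ sum to $\Delta(z)$, and later terms vanish. Equation (3) proves the claim for $s+1$.

Since $\tau_K\le T-1$, the last position has $y_K=\Delta(4^jx)$. Give the values $1$ and $0$ the logits $y_K-\frac12$ and $\frac12-y_K$. By (4), the correct value wins by at least $1/3$.

This program also works in scratch mode. Embed every scratch symbol as a blank, and give one of them logit $1$ and the others logit $0$.

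**Decoding with generated tokens.** It remains to treat $G\log V\ge L\log(DT)$. We may take $V$ to be a power of two, which loses at most a factor of two in $\log V$. Unused symbols receive logit $-1$. Set

$$\gamma=1/V,\qquad P=L-2,\qquad Q=\min\{b,\lfloor\tfrac G2\log V\rfloor\},\qquad \chi=\gamma^{G+1}.$$

The program will emit the first $G$ base-$V$ digits $c_1,\dots,c_G$ of $x'=\gamma^G4^jx\in[0,1)$. The last is $\lfloor4^jx\rfloor\bmod V$, whose parity is $\beta_j$.

Embed scratch symbol $c\in\{0,\dots,V-1\}$ with a digit register $\gamma c$ and a parity flag. Both are zero on other tokens. Layer $P+1$ applies Sum with factor $\gamma$ to $f$, obtaining $s(\tau)=\gamma^\tau$. Its Local instruction forms $u_0$ minus the product of $s$ and the digit register, using

$$4zz'=(z+z')_+^2+(-z-z')_+^2-(z-z')_+^2-(z'-z)_+^2. \tag{5}$$

Layer $P+2$ sums this quantity with factor $1$. If the first $\tau$ digits were emitted correctly, the result is

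$$y(\tau)=\gamma e_\tau,\qquad e_\tau=x'-\sum_{i=1}^\tau c_i\gamma^i\in[0,\gamma^\tau).$$

At most $9+P+4R\le D-1$ registers are used. Give symbol $c$ the logit

$$\ell_c=\gamma c\big(y+\tfrac12\gamma^{2G+1}\big)-\tfrac12\gamma^3c(c+1)\,s .$$

Then $\ell_0=0$ and

$$\ell_c-\ell_{c-1}=\gamma^2\big(e_\tau+\tfrac12\gamma^{2G}-c\gamma^{\tau+1}\big).$$

For $\tau<G$, both $e_\tau$ and $\gamma^{\tau+1}$ are multiples of $\gamma^{2G}$, because $4^Q$ divides $V^G$. The difference is therefore positive exactly when $c\gamma^{\tau+1}\le e_\tau$, and its magnitude is at least $\gamma^{2G+2}/2$. So the next digit wins by at least that margin. At the final position, the parity flag supplies the answer with margin $1$.

**Compilation.** In both programs, the input length, coefficients and register values are at most $E=(DT\rho)^{O(1)}$. Apply Lemma 4 with $\delta$ equal to a quarter of the smallest margin bound above. The compiled model makes the same choices, with margin at least $2\delta$. By (2), $L\log E+\log(1/\delta)=O(\rho)$, so $p\ge C_0\rho$ suffices.

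For finite $b$, give each entry representing a cell the codebook of its $2^Q$ possible ideal values. Give every other entry the codebook $\{0\}$. The query starts with a key, so the last assertion of Lemma 4 applies. ∎

### 6.3 Lemmas for Theorem 4

**Lemma 3.** *Index $N=PRJQ$ keys by $(\ell,i,i',j)\in[P]\times[R]\times[J]\times[Q]$, and let $0<\chi\le4^{-Q}$. A program with $P$ layers and $4+P+2R+2J$ registers computes a register $u_0$ that vanishes at non-key tokens. At a queried key $(\ell,i,i',j)$, it equals $\chi4^jx$, where*

$$x=\sum_{j'=1}^Q\beta_{\ell,i,i',j'}4^{-j'}$$

*and $\beta$ lists the values in the context.*

*Proof.* The embedding of $(\ell,i,i',j)$ sets the key flag $f$, a layer flag $f^{(\ell)}$, and three blocks of registers:

$$v=\mathbf e_i\in\mathbb R^R,\qquad k=4^{-j}\mathbf e_{i'}\in\mathbb R^J,\qquad r=\chi4^j\mathbf e_{i'}\in\mathbb R^J.$$

Here $\mathbf e_i$ is a standard basis vector. These registers vanish on other tokens. The value token $1$ sets a flag $f'$.

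Layer $\ell$ executes Store with flags $f^{(\ell)},f'$ and adds its result to a shared block $o$ of $R$ registers. A write occurs exactly when the value $1$ follows a key assigned to that layer. After the context, entry $(i,i')$ of its matrix is therefore $x$, whatever the order of the pairs.

At the query, only layer $\ell$ contributes to $o$, and $o_i=\chi4^jx$. The Local instruction of layer $P$ computes $u_0=vo^\top$ by (5), using $4R$ units. ∎

**Lemma 4.** *Consider an $L$-layer program on a set of inputs of length at most $E$, where $E\ge D$. Suppose its coefficients and register values have magnitude at most $E$. For every $\delta\in(0,1)$, some RWKV-7 model of shape $(L,D,d)$, with parameters at most $E^{O(L)}/\delta$ in magnitude, reproduces its logits within $\delta$.*

*This remains true if the state is altered once, just before a token at which every Sum resets and every Store has $f'=0$, as follows. Each entry representing a Store matrix is rounded to the nearest point of a set containing its ideal value. All other entries are set to zero.*

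*Proof.* Let $\eta>0$ be small and put $\lambda=\ln(1/\eta)$.

**Normalization.** Represent registers $z$ in the stream by $\eta\,(z,-\sum_iz_i)$. Every output matrix updates the last coordinate so that the stream keeps mean zero. With gain $\sqrt\epsilon/\eta$ and zero bias, LN maps any vector $\eta u$ to

$$\frac{u-\bar u}{\sqrt{1+\eta^2\operatorname{var}(u)/\epsilon}} . \tag{6}$$

We use this gain everywhere except in the embedding LN, which has gain $\sqrt\epsilon$. Every block thus reads the registers, up to a factor $1+O(\eta^2\operatorname{var}(u))$.

**Mixing instructions.** The heads contain at least $D/3$ disjoint pairs of value channels. Use the same pairing in all layers, and represent a coordinate $v_i$ by $(\eta v_i,-\eta v_i)$. Each ideal head readout then has mean zero, so (6) recovers it as well. All heads receive the same key and receptance, padded with zeros.

Set $\zeta=0$, $\nu_t=\sigma(\lambda)$ and $w_t=\omega(-\lambda)$. Both gates are within $\eta$ of $1$. Choose $\lambda'\in[-\lambda,\lambda]$ with $|\sigma(\lambda')-(1-\gamma)|\le\eta$. The remaining settings are:

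| Quantity | Sum | Store |
|---|---|---|
| $k_t,\ r_t$ | $\mathbf e_1,\ \mathbf e_1$ | $k(z_{t-1}),\ r(z_t)$ |
| value before pairing | $v(z_t)$ | $v(z_{t-1})$ |
| $\xi,\ \alpha$ | $1,\ 0$ | $0,\ 1$ |
| $a_t$ | $\sigma(\lambda'+(\lambda-\lambda')f_t)$ | $\sigma(\lambda(2f_{t-1}+2f_t'-3))$ |
| $g_t$ | $2\sigma(0)$ | $\sigma(\lambda(2f_t-1))$ |

Each gate is a scalar copied across channels, so inner dimension one suffices. Setting each token-shift coefficient to $0$ or $1$ selects the current or previous register.

For Sum, $\hat\kappa_t=\mathbf e_1$. The first column of (1) has multiplier $w_t-a_t$, which approximates $\gamma(1-f_t)$. For Store, $\hat\kappa_t=0$ and $\tilde k_t=a_tk_t$. Here $a_t$ approximates $f_{t-1}f_t'$ and $g_t$ approximates $f_t$.

**Local instructions.** Turn off the MLP token shift. Squared units are available directly. A unit $x_+$ is replaced by two squared units:

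$$\frac{(x+\eta u)_+^2-x_+^2}{2\eta}=\int_0^u(x+\eta s)_+\,ds,$$

where $u$ is the block's reading of the constant flag. For $u\in[0,2]$, this differs from $x_+$ by $O(\eta+|x|\,|u-1|)$. At most $4D$ hidden units are needed.

**Errors.** Suppose all register errors so far are at most $e\le1$, at every position. Flags are never written to, so their readings have error $\eta^2E^{O(1)}$ by (6). Since $\lambda\eta\le1$, every gate is within $\eta E^{O(1)}$ of its target.

All recurrent multipliers lie in $[-1,1]$, and there are at most $E$ positions. Unrolling Sum or Store therefore bounds the errors in its state, measured in units of $\eta$, and in its result by $E^{O(1)}(e+\eta)$. The same bound holds for Local instructions and the output map.

Induction over the blocks bounds all errors by $E^{cL}\eta$ for a constant $c$. Take $\eta=\delta E^{-cL}$. Every parameter is then at most $E^{O(1)}/\eta$.

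**Saving the state.** Rounding to a set that contains the ideal value at most doubles an entry's error. At the next token, the ideal program discards every old Sum value and makes no Store write. Zeroing the Sum states and token-shift vectors is consistent with both. The same induction applies. ∎

## 7 Conclusions

Under the hypotheses of Theorem 1, the information density of RWKV-7 is the smaller of two quantities, up to constants. One is the number of bits saved per entry. The other is the number the network can decode: about $\log(DT)$ per layer and $\log V$ per generated token.

### 7.1 Limitations

**Margins.** The upper bound contains the term $L\log p$. We have not determined the density when weights and margins are unrestricted.

**Arithmetic.** The theorems allow rounding of the saved state, but all other arithmetic is exact. They do not cover implementations that use rounding during a query as a computational tool. At the released model sizes, $L\log D$ exceeds ordinary word lengths, so counting bits remains the stronger bound there.

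**Constructed weights.** The construction uses one embedding per key and high internal precision. Its constants are not optimized, and we make no claim that training finds it.

### 7.2 Future Work

It remains open whether the $L\log p$ term can be removed while keeping the sigmoid gates, and whether polynomially bounded weights with constant margin can attain the same density.
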